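# Sharp post-selection inference for small groups in sparse networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auerbach, Auerbach and McKenzie (2026) give confidence intervals for network densities that remain valid for any selected groups of nonvanishing relative size. Their general optimality result concerns the longest interval in the collection. We ask how short the interval for each individual pair of groups can be. For independent links with values in $[0,1]$, we construct a polynomial-time interval that covers all pairs of groups simultaneously in finite samples. The interval is *local*: it uses only the links between the two groups. Our main result is a matching lower bound for unweighted networks, with the exact leading constant. It holds for every pattern of link probabilities, provided that the probabilities and the relative group sizes vanish, the groups are larger than logarithmic, and the expected number of links between them diverges. Under these conditions no valid local interval improves on ours to first order at any pattern, and no valid interval of any kind improves on it uniformly. We also determine the optimal order of local intervals for larger groups that omit a fixed share of the agents, when link probabilities are at most $1/2$.

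## 1 Introduction

Economists often describe a network by comparing how densely different groups are connected, such as a core and its periphery. When the groups are read off the same network that is used to estimate the densities, the estimates are biased. Auerbach, Auerbach and McKenzie (2026), henceforth AAM, respond by covering all sufficiently large pairs of groups at once. Their first interval multiplies the usual standard error by a large critical value. Their second uses a bound on the noise in the whole network. They recommend the intersection of the two when the conditions for both are plausible.

Their theory requires each group to hold a fixed fraction of the agents. Their general optimality result holds up to a constant factor and concerns the longest interval in the collection. That need not be the interval a researcher reports.

To see why this matters, take an $N\times N$ network and two groups that each contain half of the agents. Suppose that the links between the groups lie in a dense core of about $N^{2/3}$ agents, and that the rest of the network is dense. On the scale of link counts, AAM's two intervals have lengths of order $N^{7/6}$ and $N^{3/2}$. However, the core can be chosen in relatively few ways, while the periphery, which can be chosen in many ways, has little variance. Treating the two separately gives a length of order $N$, up to a logarithm.

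This paper extends that observation to arbitrary groups. For small groups in sparse networks, it gives the exact first-order cost of selection.

### 1.1 Organization of the paper

Section 2 gives the model. Section 3 defines valid and local intervals.

Section 4 contains the results. We peel the selected groups into layers and charge each layer for the number of ways in which it could have been chosen. The resulting interval is valid for groups of every size and needs no variance estimator (Proposition 1). Its two margins are controlled by explicit functionals $W_-$ and $W_+$ of the observed block (Proposition 2).

The main contribution is the construction in Proposition 3. Take any matrix $M$ of small link probabilities, on groups that are small relative to the network but larger than logarithmic. We build a network and a selection rule under which the selected block has *exactly* the law of independent links with probabilities $M$. Yet its true expected link count falls short of that of $M$ by at least $(1-o(1))W_-(M)$. A second construction exceeds it by at least $(1-o(1))W_+(M)$. An interval that sees only the block must allow for both, which gives the sharp lower bound of Proposition 4. Proposition 5 gives the optimal order for larger groups.

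Section 5 works through three examples. One shows that, for groups of linear size in an $N\times N$ network, AAM's recommended interval can exceed the optimal local length by a factor of order $N^{1/6}/(\ln N)^{1/3}$, and by no more. Section 6 concludes. Proofs are in the appendix.

### 1.2 Related work

The closest work is AAM, who adapt the simultaneous approach of Berk et al. (2013). Klopp and Verzelen (2019) find the minimax rate for estimating link probabilities in the cut norm, which is again a worst-group criterion up to constants. Ancell, Witten and Kessler (2025) obtain selective intervals by splitting the network and restricting selection to one part.

Sharp constants are known for related problems with a homogeneous signal. Examples are the largest average submatrix (Sun and Nobel 2013), submatrix detection (Butucea and Ingster 2013) and community recovery (Hajek, Wu and Xu 2017). Bogerd et al. (2021) study the detection of a community in an inhomogeneous graph. For a homogeneous block, our formula reduces to the scan critical value of this literature.

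Several of our tools have precedents.

- Peeling by density goes back at least to Fujishige (1980); see also Tatti and Gionis (2015). Lee et al. (2025) use it to determine how much of a fixed, sufficiently dense graph can be recovered after it is planted in an Erdős–Rényi graph; see also Huleihel (2026). We peel by links per unit of entropy instead of links per node.
- Bolthausen and Kistler (2006) show that a chain of subsets governs a Gaussian optimization problem with a fixed number of coordinates. That problem is an analogue of our construction.
- Our selection rule samples from the posterior of a planted model. Its analysis combines the planting idea of Achlioptas and Coja-Oghlan (2008), as used by Mossel et al. (2022), with a Hölder step in the manner of Gallager (1965).

To our knowledge, the interval and the exact constant for arbitrary patterns of probabilities, including bounded degrees, are new.

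## 2 Model and inference problem

### 2.1 Model

We observe an $N_1\times N_2$ adjacency matrix $Y$ with mean $\mu$. Its rows and columns are indexed by sets $V_1$ and $V_2$, which we treat as disjoint.

**Assumption 1.** *The entries of $Y$ are independent and take values in $[0,1]$.*

As in AAM, independence may be conditional on latent variables. Structural zeros are allowed. A *Bernoulli model* is one whose entries take values in $\{0,1\}$.

### 2.2 Inference problem

A *pair of groups* is a set $G\subseteq V_1\cup V_2$ with $m_t:=|G\cap V_t|\ge1$ for $t=1,2$. For a matrix $X$ and a set of agents $A$, write
$$X(A):=\sum_{i\in A\cap V_1,\ j\in A\cap V_2}X_{ij}.$$
The density of connections is $\mu(G)/(m_1m_2)$. We state all intervals for the total $\mu(G)$. Dividing by $m_1m_2$ converts them to densities.

The *block* $Y[G]$ is the $m_1\times m_2$ submatrix indexed by $G$, with rows and columns in their original order. We identify the rows and columns of any $m_1\times m_2$ matrix with the agents in $G$. For $M\in[0,1]^{m_1\times m_2}$, let $\mathbb P_M$ be the law of a block with independent Bernoulli$(M_{ij})$ entries.

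## 3 Post-selection inference

Fix $\alpha\in(0,1)$. A collection $I$ of closed intervals $I(G)$, computed from $Y$, is *valid* if
$$\mathbb P\big(\mu(G)\in I(G)\text{ for every }G\big)\ge1-\alpha$$
in every Bernoulli model. A valid collection covers $\mu(\hat G)$ with probability at least $1-\alpha$ for any selection rule $\hat G$, including a randomized one.

The collection is *local* if, given $N_1$, $N_2$ and $\alpha$, the interval $I(G)$ is a function of $Y[G]$ alone. AAM's first interval with their raw second-moment plug-in is local. Their second interval is not.

The lower and upper *margins* are
$$w_-(I,G):=Y(G)-\inf I(G),\qquad w_+(I,G):=\sup I(G)-Y(G).$$
Their sum is the length $|I(G)|$. We do not assume that an interval is symmetric or that it contains $Y(G)$.

## 4 Main results

### 4.1 The confidence interval

#### 4.1.1 The interval for a given partition

For $y,\nu\ge0$, let
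$$D(y,\nu):=\nu-y+y\ln(y/\nu),$$
with $D(0,\nu)=\nu$ and $D(y,0)=\infty$ for $y>0$. This function is jointly convex and homogeneous of degree one.

Let $\mathcal B=(B_1,\dots,B_{\bar r})$ be an ordered partition of $G$ into nonempty sets. Put $A_0=\emptyset$, $A_r=B_1\cup\dots\cup B_r$ and $y_r=Y(A_r)-Y(A_{r-1})$. Each link is thus assigned to the later of the parts that contain its endpoints. With $k_{jt}=|B_j\cap V_t|$, define
$$x_r:=\ln\frac3\alpha+\sum_{j\le r}\sum_{t=1}^2\ln\left[\binom{N_t}{k_{jt}}(k_{jt}+1)(k_{jt}+2)\right],\qquad K_r:=x_r+\sqrt{2rx_r}+2r.$$
The interval is
$$CI(G;\mathcal B):=\Big\{\sum_j\nu_j:\ \nu_j\ge0,\ \ \sum_{j\le r}D(y_j,\nu_j)\le K_r\ \text{ for all }r\le\bar r\Big\}.\tag{4.1}$$

#### 4.1.2 Choosing the partition

Let $\lambda_t(k):=k\ln(eN_t/k)$, with $\lambda_t(0)=0$. Measure the cost of choosing a set $A$ by
$$\Lambda(A):=\lambda_1(|A\cap V_1|)+\lambda_2(|A\cap V_2|).$$
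The function $\Lambda$ is submodular and strictly increasing. For a nonnegative block $H$, the function $A\mapsto H(A)$ is supermodular.

The *peeling* of $H$ is the chain $\emptyset=S_0\subset S_1\subset\dots\subset S_J=G$ in which $S_j$ is the largest maximizer of
$$\frac{H(S)-H(S_{j-1})}{\Lambda(S)-\Lambda(S_{j-1})}\qquad\text{over }S_{j-1}\subsetneq S\subseteq G.\tag{4.2}$$
A union of maximizers is a maximizer, by supermodularity, so $S_j$ is well defined. Let $\rho_j$ be the maximum, and let $c_j:=\Lambda(S_j)-\Lambda(S_{j-1})$. Maximality of the $S_j$ gives $\rho_1>\dots>\rho_J\ge0$.

Next we merge thin layers. Put
$$L:=\min_t\ln(eN_t/m_t)\ge1.$$
Peel $H=Y[G]$ and start from $A_0=\emptyset$. Given $A_r=S_j\ne G$, let $k$ be the largest index with $\Lambda(S_k)\le(1+L^{-1/2})\Lambda(A_r)$, and set $A_{r+1}=S_{\max(k,\,j+1)}$. We write $CI(G)$ for (4.1) with the partition given by this chain. It is a local interval.

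**Remark 1.** The interval can be computed with polynomially many arithmetic operations. To find $S_j$, start at $S=G$. Let $\rho$ be the ratio (4.2) at $S$, and replace $S$ by the largest maximizer of $H-\rho\Lambda$ between $S_{j-1}$ and $S$. By supermodularity every iterate contains $S_j$, and the first repeated iterate equals $S_j$. The peeling therefore takes at most $|G|^2$ submodular minimizations, each of polynomial cost (Schrijver 2000). The endpoints of (4.1) are the values of two convex programs in at most $|G|$ variables.

#### 4.1.3 The limiting margins

Define
$$\varphi_-(y):=y-\min\{\nu:D(y,\nu)\le1\},\qquad \varphi_+(y):=\max\{\nu:D(y,\nu)\le1\}-y.$$
Both are asymptotic to $\sqrt{2y}$ as $y\to\infty$. Using the peeling of $H$, put
$$W_\pm(H):=\sum_{j=1}^Jc_j\,\varphi_\pm(\rho_j).\tag{4.3}$$

A cruder measure needs only the degrees within the block. Let $d_{1,1}\ge d_{1,2}\ge\cdots$ be the row sums of $H$, and let $d_{2,1}\ge d_{2,2}\ge\cdots$ be its column sums. Put
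$$\Gamma(H):=\Lambda(G)+\sum_{t=1}^2\sum_{k=1}^{m_t}\sqrt{d_{t,k}\ln(eN_t/k)}.\tag{4.4}$$

### 4.2 Assumptions

Coverage needs only Assumption 1. The asymptotic optimality results concern a sequence of values $(N_1,N_2,m_1,m_2,M)$ with $\min(N_1,N_2)\to\infty$. The level $\alpha$ is fixed.

**Assumption 2.**

- *(w) For a fixed $b\in(0,1)$, we have $m_t\le(1-b)N_t$ for $t=1,2$. Also $\max M_{ij}\le1/2$, $m_1\ge\ln(eN_2)$ and $m_2\ge\ln(eN_1)$.*
- *(s) We have $m_t/N_t\to0$ for $t=1,2$. Also $\max M_{ij}\to0$, $m_1/\ln N_2\to\infty$, $m_2/\ln N_1\to\infty$ and $M(G)\to\infty$.*

Neither version restricts the rank of $M$ or the heterogeneity of its degrees. The limits in (s) may be approached arbitrarily slowly.

### 4.3 Results

#### 4.3.1 Simultaneous inference results

**Proposition 1.** *Under Assumption 1, with probability at least $1-\alpha$, we have $\mu(G)\in CI(G;\mathcal B)$ for every $G$ and every ordered partition $\mathcal B$ of $G$. In particular, $CI$ is valid.*

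**Proposition 2.** *There is a constant $C_\alpha$, depending only on $\alpha$, such that for every $Y\in[0,1]^{N_1\times N_2}$ and every $G$,*
$$w_\pm(CI,G)\le\big(1+C_\alpha L^{-1/2}\big)\,W_\pm(Y[G]).$$
*Moreover, $W_\pm(H)\le\sqrt2\,\Gamma(H)$ for every nonnegative block $H$.*

Since Proposition 1 covers all partitions at once, a researcher may try several and intersect the intervals at no further cost.

#### 4.3.2 Optimality results

The next result shows that selection can use up almost the whole margin while leaving no trace in the selected block.

**Proposition 3.** *Let $0<\varepsilon\le1/36$, and suppose that*
$$\min_t\ln(N_t/m_t)\ge\varepsilon^{-3},\quad \max M_{ij}\le\varepsilon^3,\quad \ln(eN_1)\le\varepsilon m_2,\quad\ln(eN_2)\le\varepsilon m_1.$$
*For each choice of sign, there are a Bernoulli model $\mu$ and a randomized rule $\hat G$ selecting groups of sizes $m_1,m_2$ such that:*

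1. *$Y[\hat G]$ has law exactly $\mathbb P_M$;*
2. *with probability at least $1-\sqrt\varepsilon$,*
$$\pm\big(\mu(\hat G)-M(G)\big)\ge(1-6\sqrt\varepsilon)\,W_\pm(M);$$
3. *the model and the rule involve at most $\varepsilon N_t$ agents of $V_t$, and all link probabilities are at most $4\varepsilon$.*

The construction gives every agent several copies. One copy has the probabilities prescribed by $M$, and the others have distorted probabilities. The rule proceeds through the layers of the peeling and samples from the posterior distribution of which copies are undistorted. This reproduces $\mathbb P_M$ exactly. The distortion is set just below the level at which the undistorted copies could be identified, so the rule mostly selects distorted ones.

**Proposition 4.** *Suppose Assumption 2(s), and fix $\delta\in(0,1)$. The following hold for each choice of sign.*

1. *Under $\mathbb P_M$, $\;w_\pm(CI,G)/W_\pm(M)\to1$ in probability.*
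2. *For every sequence of valid local collections $I$,*
$$\mathbb P_M\big(w_\pm(I,G)\ge(1-\delta)W_\pm(M)\big)\to1.$$
3. *There are Bernoulli models and selection rules, with $Y[\hat G]\sim\mathbb P_M$, under which every sequence of valid collections $I$, local or not, satisfies*
$$\liminf\mathbb P\big(w_\pm(I,\hat G)\ge(1-\delta)\,w_\pm(CI,\hat G)\big)\ge1-\alpha.$$

Parts 1 and 2 say that, with probability approaching one, every valid local interval contains ours shrunk toward $Y(G)$ by a factor $1-o(1)$. This holds along every sequence $M$ that satisfies Assumption 2(s). A local procedure therefore cannot gain at one such pattern by giving up precision at others. Part 3 says that using the rest of the network cannot give a uniform improvement.

For larger or denser groups we obtain the optimal order.

**Proposition 5.** *Suppose Assumption 2(w) and $\alpha<1/2$. There are constants $C_\alpha<\infty$ and $c_b>0$ such that $\mathbb P_M(|CI(G)|\le C_\alpha\Gamma(M))\to1$, while every sequence of valid local collections satisfies*
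$$\liminf\mathbb P_M\big(|I(G)|\ge c_b\Gamma(M)\big)\ge1-2\alpha.$$

**Remark 2.** A nonlocal interval can be shorter than $CI$ in a particular network, for instance one that is nearly empty outside the block. Also, the lower bounds let the two groups be selected separately, as AAM do. They do not address a procedure that need only cover pairs in which both groups are the same set of agents.

## 5 Illustrations

### 5.1 A homogeneous community

Let all entries of $M$ equal $p>0$. For a set with $k_1,k_2\ge1$ agents on the two sides, the first ratio in (4.2) is
$$\frac{p}{\ln(eN_1/k_1)/k_2+\ln(eN_2/k_2)/k_1}.$$
This increases in both sizes, so the peeling has one layer. If $m_1m_2p/\Lambda(G)\to\infty$, then $W_\pm(M)\sim\sqrt{2\Lambda(G)}\sqrt{m_1m_2p}$. Under Assumption 2(s), the optimal local critical value is therefore $\sqrt{2\Lambda(G)}$. No recentering or shrinkage based on the block improves on it.

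### 5.2 A market segment with low degrees

Suppose Assumption 2(s), and suppose that the largest row or column sum of $M$ is $o(L)$. This includes bounded degrees. Lemma 3(b) and (c) below give $\rho_1\to0$. Since $\varphi_-(y)/y\to1$ as $y\to0$, we have $W_-(M)\sim M(G)$.

By Proposition 4, the lower endpoint of any valid local interval is then at most a vanishing fraction of the observed link count. AAM find no surviving evidence of segments in a worker-flow network with fewer than three links per node. Our asymptotic statement does not settle that application. It does show that, for small groups with low degrees, no valid local interval can give an informative lower bound.

### 5.3 A large group with a small core

On the scale of link counts, AAM's intervals with their true scale parameters have margins
$$\sqrt{1.39(N_1+N_2)-2\ln(\alpha/2)}\ \operatorname{Var}(Y(G))^{1/2}\qquad\text{and}\qquad\bar\tau+\sqrt{-2\ln\alpha}\;V.$$
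Here $V\ge0$, and $\bar\tau$ is at least the expected sum of the Euclidean norms of the rows of $Y-\mu$. Their recommended interval $CI_\cap$ intersects the two, each at level $1-\alpha/2$.

**Corollary 1.** *Let $N_1=N_2=N\to\infty$, and fix $b\in(0,1/2)$. Over Bernoulli models with probabilities at most $1/2$, and pairs $G$ with $bN\le m_t\le(1-b)N$,*
$$\sup\frac{|CI_\cap(G)|}{\Gamma(\mu[G])}\asymp\frac{N^{1/6}}{(\ln N)^{1/3}}.$$

By Proposition 5, the denominator is the optimal order for a local interval and is attained by $CI$. The extremal example is essentially the one in the introduction. Adding a background probability $\omega/N$, with $\omega\to\infty$ slowly, makes it satisfy AAM's strong nondegeneracy condition and costs at most a factor of order $\sqrt\omega$.

## 6 Conclusion

For small groups in sparse networks, the cost of arbitrary selection for a local interval is determined to first order by the peeling of the selected block. A single finite-sample interval attains this cost at every pattern covered by Assumption 2(s). For groups of linear size, and for dense blocks, we obtain only the order of the cost under Assumption 2(w). The leading constant in those cases is not determined here.

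## Appendix A. Proof of claims

### A.1 Terminology and notation

Let $\kappa(u):=u-1-\ln u$, so that $D(y,uy)=y\kappa(u)$. For $\rho>0$, let $u_-(\rho)<1<u_+(\rho)$ be the roots of $\kappa(u)=1/\rho$. Then $\varphi_\pm(\rho)=\rho\,|u_\pm(\rho)-1|$.

For $s>0$ and laws $P\ll Q$, the Rényi divergence of order $1+s$ is
$$R_s(P,Q):=s^{-1}\ln\mathbb E_P\big[(dP/dQ)^s\big].$$
We identify a Bernoulli law with its mean.

For the peeling of a block $H$, put $T_j:=S_j\setminus S_{j-1}$. Let $\rho_H$ be the nonincreasing step function equal to $\rho_j$ on $(\Lambda(S_{j-1}),\Lambda(S_j)]$. Thus $W_\pm(H)=\int_0^{\Lambda(G)}\varphi_\pm(\rho_H)$. For weights $\ell_v$, write $\ell(B):=\sum_{v\in B}\ell_v$.

### A.2 Lemmas

#### A.2.1 Lemmas on divergences

**Lemma 1.** *(a) The functions $\varphi_\pm$ are concave and nondecreasing, and*
$$\tfrac12\min(y,\sqrt y)\le\varphi_-(y)\le\min(y,\sqrt{2y}),\qquad\max(1,\sqrt{2y})\le\varphi_+(y)\le1+\sqrt{2y}.$$

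*(b) Let $c_j>0$ and $y_j,\nu_j\ge0$, with $y_j/c_j$ nonincreasing. Suppose that $\beta\ge1$ and that $\sum_{j\le r}D(y_j,\nu_j)\le\beta\sum_{j\le r}c_j$ for all $r$. Then*
$$\pm\sum_j(\nu_j-y_j)\le\beta\sum_jc_j\varphi_\pm(y_j/c_j).$$

*Proof.* (a) The set $\{D\le1\}$ is convex, so $\varphi_\pm$ are concave. They are nonnegative on $[0,\infty)$ and hence nondecreasing. Also $\varphi_-(0)=0$ and $\varphi_+(0)=1$. For $y>0$, integrating $\partial_\nu D=1-y/\nu$ gives
$$\frac{x^2}{2y}\le D(y,y-x)\le\frac{x^2}{2(y-x)}\quad(0\le x<y),\qquad D(y,y+x)\le\frac{x^2}{2y}\quad(x\ge0).$$
These give all the bounds but the last. The last follows from $D(y,y+1+\sqrt{2y})\ge1$, which is the inequality $1+z+z^2/2\le e^z$ at $z=\sqrt{2/y}$.

(b) Put $a_\pm(\rho)=u_\pm(\rho)/|u_\pm(\rho)-1|$, with $a_-(0)=0$ and $a_+(0)=1$. Both functions are nonnegative and nondecreasing. For $y,c>0$, the tangent to the convex function $D(y,\cdot)$ at $u_\pm(y/c)\,y$ gives
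$$\pm(\nu-y)\le c\,\varphi_\pm(y/c)+a_\pm(y/c)\big(D(y,\nu)-c\big).$$
This also holds for $y=0$. Apply it to $(y_j,\nu_j,\beta c_j)$ and sum over $j$. The multipliers are nonincreasing in $j$, and the partial sums of $D(y_j,\nu_j)-\beta c_j$ are nonpositive. By summation by parts, the last terms have a nonpositive sum. Finally, $\varphi_\pm(y_j/(\beta c_j))\le\varphi_\pm(y_j/c_j)$. ∎

**Lemma 2.** *Let $p\in[0,1)$ and $\tilde p=-\ln(1-p)$.*

*(a) If $q=1-(1-p)e^{-\xi}$ with $\xi\ge0$, then $R_s(p,q)\le\xi$.*

*(b) Let $0<s\le\eta<1$, $u>0$ and $u'=1+(1-\eta)(u-1)$. If $q=1-(1-p)^{u'}$, then $R_s(p,q)\le e^{s-\eta}\,\tilde p\,\kappa(u)$.*

*Proof.* In (a), the likelihood ratio is at most $e^\xi$.

In (b), the two laws are the images of Poisson$(\tilde p)$ and Poisson$(u'\tilde p)$ under $k\mapsto\min(k,1)$. By Jensen's inequality, taking images does not increase $R_s$. Evaluating the Poisson divergence gives
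$$R_s(p,q)\le\tilde p\,\kappa_s(u'),\qquad\kappa_s(z):=z-1+(z^{-s}-1)/s.$$
Both $\kappa$ and $\kappa_s$ vanish at $1$ together with their derivatives, and $\kappa_s''(z)=(1+s)z^{-2-s}$.

If $u\ge1$, then $\kappa_s(u')\le(1+s)\kappa(u')\le(1+s)(1-\eta)\kappa(u)$, which suffices.

If $u\le1$, the ratio of the second derivatives of $u\mapsto\kappa_s(u')$ and $\kappa$ is
$$(1+s)(1-\eta/u')^2(u')^{-s}\le\exp\{s-2\eta/u'+s(1/u'-1)\}=e^{(s-2\eta)/u'}\le e^{s-\eta}.$$
Integrating twice from $1$ completes the proof. ∎

#### A.2.2 Lemmas on the peeling

We use the separation theorem of Frank (1982). Let $\Phi$ be supermodular and $\Psi$ submodular on the subsets of a finite set, with $\Phi(\emptyset)=\Psi(\emptyset)=0$ and $\Phi\le\Psi$. Then there are real weights $\ell_v$ with $\Phi(B)\le\ell(B)\le\Psi(B)$ for all $B$.

**Lemma 3.** *For every nonnegative block $H$ there are weights $\ell_v>0$, $v\in G$, with the following properties.*

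*(a) We have $\ell(T_j)=c_j$, and $H(S_{j-1}\cup B)-H(S_{j-1})\le\rho_j\ell(B)$ for all $B\subseteq T_j$.*

*(b) We have $\ell(A)\le\Lambda(A)$ for all $A\subseteq G$. In $G\cap V_t$, the $k$th largest weight is at most $\ln(eN_t/k)$, and every weight is at least $\ln(N_t/m_t)$.*

*(c) If $v\in T_j$ has row or column sum $d_v$ in $H$, then $\rho_j\ell_v\le d_v$.*

*In addition, (d) $H(A)\le\int_0^{\Lambda(A)}\rho_H$ for all $A\subseteq G$, with equality at $A=G$.*

*Proof.* (a) For $B\subseteq T_j$, let $\Psi(B)=\Lambda(S_{j-1}\cup B)-\Lambda(S_{j-1})$. If $\rho_j>0$, let $\Phi(B)=[H(S_{j-1}\cup B)-H(S_{j-1})]/\rho_j$. If $\rho_j=0$, let $\Phi(B)=\Psi(T_j)-\Psi(T_j\setminus B)$. In both cases $\Phi$ is supermodular, $\Phi\le\Psi$, and $\Phi(T_j)=\Psi(T_j)=c_j$. Frank's theorem gives the weights on $T_j$.

(b) By submodularity,
$$\ell(A\cap T_j)\le\Psi(A\cap T_j)\le\Lambda(A\cap S_j)-\Lambda(A\cap S_{j-1}).$$
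Summing over $j$ gives $\ell(A)\le\Lambda(A)$. Taking $A$ to be the $k$ agents of $G\cap V_t$ with the largest weights gives the upper bound. Since $\ell(G)=\Lambda(G)$, taking $A=G\setminus\{v\}$ gives $\ell_v\ge\lambda_t(m_t)-\lambda_t(m_t-1)$. This is positive and at least $\ln(N_t/m_t)$.

(c) The inequality in (a) is an equality at $B=T_j$. Subtracting the inequality at $B=T_j\setminus\{v\}$ gives $\rho_j\ell_v\le H(S_j)-H(S_j\setminus\{v\})\le d_v$.

(d) By supermodularity and (a),
$$H(A)=\sum_j\big[H(A\cap S_j)-H(A\cap S_{j-1})\big]\le\sum_j\rho_j\,\ell(A\cap T_j).$$
The numbers $\ell(A\cap T_j)$ lie in $[0,c_j]$ and sum to at most $\Lambda(A)$. Since the $\rho_j$ are nonnegative and decreasing, the last sum is at most the stated integral. Equality at $G$ follows from the definition of $\rho_j$. ∎

**Lemma 4.** *Let $H\sim\mathbb P_M$. For each sign, $W_\pm(H)\le W_\pm(M)+\Xi$ for a random variable $\Xi$ with mean zero and variance at most $2W_\pm(M)$.*

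*Proof.* Let $S_j,\rho_j,c_j$ refer to the peeling of $M$. Put
$$y_j=H(S_j)-H(S_{j-1}),\qquad z_j=\int_{\Lambda(S_{j-1})}^{\Lambda(S_j)}\rho_H.$$
The $y_j$ are independent, with mean $\rho_jc_j$ and variance at most $\rho_jc_j$. Lemma 3(d) gives $\sum_{j>r}z_j\le\sum_{j>r}y_j$ for every $r\ge0$.

If $\rho_J=0$, then $y_J=z_J=0$ almost surely. The last layer then contributes equally to $W_\pm(H)$ and $W_\pm(M)$, and we omit it. For the other layers, let $b_j=\varphi_\pm'(\rho_j)$. These numbers are nonnegative and nondecreasing in $j$. Concavity and summation by parts give
$$W_\pm(H)-W_\pm(M)\le\sum_jb_j(z_j-\rho_jc_j)\le\sum_jb_j(y_j-\rho_jc_j)=:\Xi.$$
Concavity also gives $b_j\rho_j\le\varphi_\pm(\rho_j)-\varphi_\pm(0)$. By Lemma 1(a), $b_j^2\rho_j\le2\varphi_\pm(\rho_j)$. Hence $\operatorname{Var}\Xi\le\sum_jb_j^2\rho_jc_j\le2W_\pm(M)$. ∎

#### A.2.3 A resampling lemma

Let $T$ and $F$ be finite sets, and let $\mathcal X=\prod_{v\in T}\{1,\dots,n_v\}$. Each $f\in F$ has a nonempty set $\partial f\subseteq T$ and Bernoulli laws $P_f\ll Q_f$.

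There is one random variable for each $f$ and each value of the coordinates in $\partial f$. For $z\in\mathcal X$, let $X_f(z)$ be the variable indexed by $f$ and $(z_v)_{v\in\partial f}$. Under $\mathbb P^x$ all the variables are independent, $X_f(x)$ has law $P_f$, and the other variables indexed by $f$ have law $Q_f$.

Given the variables, draw $\hat x\in\mathcal X$, choosing $z$ with probability proportional to
$$\mathcal L_z:=\prod_{f\in F}\frac{dP_f}{dQ_f}(X_f(z)).$$
Let $O:=\{v:\hat x_v=x_v\}$.

**Lemma 5.** *Under $\mathbb P^x$, the vector $(X_f(\hat x))_{f\in F}$ has law $\bigotimes_fP_f$. For $0<s\le1$ and $B\subseteq T$,*
$$\mathbb P^x(O=B)\le\exp\Big\{-\frac s{1+s}\Big[\sum_{v\in B}\ln n_v-\sum_{f:\,\partial f\subseteq B}R_s(P_f,Q_f)\Big]\Big\}.$$

*Proof.* Let $\mathbb Q$ be the product law under which every variable indexed by $f$ has law $Q_f$. Then $d\mathbb P^x/d\mathbb Q=\mathcal L_x$. Put $Z=|\mathcal X|^{-1}\sum_z\mathcal L_z$.

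Relabeling the values of each coordinate shows that the laws of $Z$ and $(X_f(\hat x))_f$ under $\mathbb P^x$ do not depend on $x$. They may therefore be computed under the average of the $\mathbb P^x$, which is $Z\,d\mathbb Q$. This gives $\mathbb E^x[Z^{-1}]\le1$. It also gives, for any function $\psi$,
$$\mathbb E^x\psi\big((X_f(\hat x))_f\big)=\frac1{|\mathcal X|}\sum_z\mathbb E_{\mathbb Q}\big[\mathcal L_z\,\psi\big((X_f(z))_f\big)\big]=\int\psi\ d\bigotimes_fP_f.$$

Let $Z_B$ be the part of $Z$ contributed by those $z$ that agree with $x$ exactly on $B$. Since $Z_B\le Z$, Hölder's inequality gives
$$\mathbb P^x(O=B)=\mathbb E^x\frac{Z_B}Z\le\mathbb E^x\Big(\frac{Z_B}Z\Big)^{\frac s{1+s}}\le\big(\mathbb E^xZ_B^s\big)^{\frac1{1+s}}\big(\mathbb E^xZ^{-1}\big)^{\frac s{1+s}}.$$
For such a $z$, and for $\partial f\not\subseteq B$, the variable $X_f(z)$ is distinct from $X_f(x)$ and has law $Q_f$. Hence
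$$\mathbb E^x\big[Z_B\mid(X_f(x))_f\big]\le\prod_{v\in B}n_v^{-1}\prod_{\partial f\subseteq B}\frac{dP_f}{dQ_f}(X_f(x)).$$
By the conditional Jensen inequality,
$$\mathbb E^xZ_B^s\le\exp\Big\{s\sum_{\partial f\subseteq B}R_s(P_f,Q_f)-s\sum_{v\in B}\ln n_v\Big\}.$$
Substituting this into the Hölder bound proves the claim. ∎

### A.3 Propositions

#### Proof of Proposition 1

Fix a sequence $B_1,\dots,B_r$ of disjoint nonempty sets of agents, and let $\nu_j=\mathbb Ey_j$. The $y_j$ are independent, and $\mathbb Ee^{\theta y_j}\le\exp\{\nu_j(e^\theta-1)\}$ for all real $\theta$. Chernoff's bound in each tail gives $\mathbb P(D(y_j,\nu_j)\ge z)\le2e^{-z}$. Thus $\sum_{j\le r}D(y_j,\nu_j)$ is stochastically dominated by $r\ln2+\frac12\chi^2_{2r}$.

Lemma 1 of Laurent and Massart (2000) gives $\mathbb P(\chi^2_d\ge d+2\sqrt{dx}+2x)\le e^{-x}$. Therefore
$$\mathbb P\Big(\sum_{j\le r}D(y_j,\nu_j)>K_r\Big)\le e^{-x_r}=\frac\alpha3\prod_{j\le r}\pi(B_j),$$
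where $\pi(B)=\prod_t\big[\binom{N_t}{k_t}(k_t+1)(k_t+2)\big]^{-1}$ and $k_t=|B\cap V_t|$.

The weights $\pi$ sum to at most $1$, and $\pi(\emptyset)=1/4$. A union bound over all sequences gives a failure probability of at most $(\alpha/3)\sum_{r\ge1}(3/4)^r=\alpha$. Outside this event, the true means satisfy the constraints in (4.1) for every $G$ and $\mathcal B$. ∎

#### Proof of Proposition 2

Write $H=Y[G]$, $\delta=L^{-1/2}\le1$ and $s_r=\Lambda(A_r)$. Each part of the partition is either a single peeling layer or satisfies $s_r\le(1+\delta)s_{r-1}$. By construction, $s_{r+2}>(1+\delta)s_r$. Also $|A|\le\delta^2\Lambda(A)$ for every $A\subseteq G$.

**Step 1: the critical values.** The last two facts give
$$\sum_{j\le r}|A_j|\le\delta^2\sum_{j\le r}s_j\le2\delta^2s_r\sum_{i\ge0}(1+\delta)^{-i}\le4\delta s_r.$$
Fix $t$ and let $k=\sum_{j\le r}k_{jt}$. Use $\ln\binom{N_t}{k_{jt}}\le\lambda_t(k_{jt})$, and then Gibbs' inequality with the weights $2^{-(r-j+1)}$. This yields
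$$\sum_{j\le r}\ln\binom{N_t}{k_{jt}}\le\lambda_t(k)+\sum_{j\le r}k_{jt}\ln\frac k{k_{jt}}\le\lambda_t(k)+\ln2\sum_{j\le r}(r-j+1)k_{jt}.$$
Summed over $t$, the right side equals $s_r+\ln2\sum_{j\le r}|A_j|$, which is at most $(1+3\delta)s_r$.

Since $(k+1)(k+2)\le2\cdot3^k$, the remaining terms of $x_r$ total at most $(3+\ln(3/\alpha))|A_r|$. Finally, $r\le|A_r|\le\delta^2s_r$. It follows that $K_r\le(1+C'_\alpha\delta)s_r$ for all $r$, where $C'_\alpha$ depends only on $\alpha$.

**Step 2: the margins.** The ratio $\bar\rho_r=y_r/(s_r-s_{r-1})$ is the average of $\rho_H$ over $(s_{r-1},s_r]$. It is therefore nonincreasing in $r$. For either kind of part, $\bar\rho_r\le\rho_H(s/(1+\delta))$ whenever $s\in(s_{r-1},s_r]$. Hence
$$\sum_r(s_r-s_{r-1})\varphi_\pm(\bar\rho_r)\le(1+\delta)W_\pm(H).$$
Lemma 1(b), with $\beta=1+C'_\alpha\delta$, now proves the first claim.

**Step 3: the degree bound.** By Lemmas 1(a), 3(a) and 3(c),
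$$W_\pm(H)=\sum_j\sum_{v\in T_j}\ell_v\varphi_\pm(\rho_j)\le\Lambda(G)+\sum_{v\in G}\sqrt{2d_v\ell_v}.$$
The rearrangement inequality and Lemma 3(b) bound this by $\sqrt2\,\Gamma(H)$. ∎

#### Proof of Proposition 3

Peel $M$ and take the weights of Lemma 3. They satisfy $\ell_v\ge\varepsilon^{-3}$.

**Step 1: copies and stages.** Give agent $v$ a total of $n_v=\lceil e^{(1-\varepsilon)\ell_v}\rceil$ copies. By Lemma 3(b), the number of copies on side $t$ is at most
$$2\sum_{k\le m_t}(eN_t/k)^{1-\varepsilon}\le\frac{2e}\varepsilon N_t(m_t/N_t)^\varepsilon\le\frac{2e}\varepsilon e^{-1/\varepsilon^2}N_t\le\varepsilon N_t.$$
Place the copies of each agent consecutively, keeping the agents in their original order.

Divide $G$ into ordered *stages*. For the minus sign, each peeling layer is an *ordinary* stage. For the plus sign, each layer with $\rho_j\ge\varepsilon^2$ is an ordinary stage, and any remaining layers together form one *final* stage.

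Put $\phi_T=\varphi_\pm(\rho_j)$ for an ordinary stage $T=T_j$, and $\phi_T=1$ for the final stage. On the merged layers, $1\le\varphi_+(\rho_j)\le1+\sqrt2\,\varepsilon$. Therefore
$$W':=\sum_T\phi_T\,\ell(T)\ge(1-2\varepsilon)W_\pm(M).\tag{A.1}$$

For a stage $T$, let $S$ be the union of the earlier stages. Let $F_T$ be the set of row–column pairs $f=ij$ within $S\cup T$ for which $\partial f:=\{i,j\}\cap T$ is nonempty. The sets $F_T$ partition the entries of the block.

**Step 2: distorted probabilities.** For each stage we choose probabilities $Q_f$, $f\in F_T$, with $\pm(Q_f-M_f)\ge0$. They will satisfy, for all $B\subseteq T$,
$$\sum_{\partial f\subseteq B}R_\varepsilon(M_f,Q_f)\le(1-2\varepsilon)\ell(B),\tag{A.2}$$
$$\sum_{\partial f\subseteq B}|Q_f-M_f|\le2\phi_T\ell(B),\qquad\sum_{f\in F_T}|Q_f-M_f|\ge(1-9\varepsilon)\phi_T\ell(T).\tag{A.3}$$

*An ordinary stage $T_j$.* If $\rho_j=0$, the sign is minus and $Q_f=M_f=0$ suffices. Otherwise put
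$$u=u_\pm(\rho_j),\qquad u'=1+(1-5\varepsilon)(u-1),\qquad Q_f=1-(1-M_f)^{u'}.$$
Lemma 3(a) says that
$$\sum_{\partial f\subseteq B}M_f\le\rho_j\ell(B),\quad\text{with equality at }B=T.\tag{A.4}$$
Let $\tilde M_f=-\ln(1-M_f)$, so that $M_f\le\tilde M_f\le e^\varepsilon M_f$. Lemma 2(b) gives
$$R_\varepsilon(M_f,Q_f)\le e^{-3\varepsilon}M_f/\rho_j\le(1-2\varepsilon)M_f/\rho_j.$$
With (A.4), this proves (A.2).

For the minus sign, $u'\le1$. For the plus sign, $u'\le1+\varphi_+(\rho_j)/\rho_j\le2\varepsilon^{-2}$. In both cases $\max(1,u')\tilde M_f\le4\varepsilon$, and in particular $Q_f\le4\varepsilon$. The mean value theorem, applied to $|Q_f-M_f|=|e^{-\tilde M_f}-e^{-u'\tilde M_f}|$, gives
$$(1-9\varepsilon)|u-1|M_f\le|Q_f-M_f|\le2|u-1|M_f.$$
Since $\rho_j|u-1|=\phi_T$, (A.3) follows from (A.4).

*The final stage.* Let $m(v)$ be the size of the group on the side opposite to $v$. Put
$$\xi_f=(1-2\varepsilon)\sum_{v\in\partial f}\frac{\ell_v}{m(v)},\qquad Q_f=1-(1-M_f)e^{-\xi_f}.$$
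Here $S\cup T=G$, so each $v\in T$ belongs to exactly $m(v)$ pairs of $F_T$. Hence $\sum_{\partial f\subseteq B}\xi_f\le(1-2\varepsilon)\ell(B)$, with equality at $B=T$. Lemma 2(a) gives (A.2).

Lemma 3(b) and the last two hypotheses of the proposition give $\xi_f\le2\varepsilon$. Thus $(1-2\varepsilon)\xi_f\le Q_f-M_f\le\xi_f$. This proves (A.3), and again $Q_f\le4\varepsilon$.

**Step 3: the model and the rule.** Let $f=ij\in F_T$. Link a copy of $i$ to a copy of $j$ with probability $M_f$ if every agent in $\partial f$ is represented by its first copy, and with probability $Q_f$ otherwise. Set all other entries of $\mu$ to zero.

The rule selects one copy of each agent, stage by stage. At stage $T$ it inspects only links between copies of the pairs in $F_T$. If such a pair has an endpoint in an earlier stage, it uses only the copy already selected for that endpoint.

None of these links has been inspected before, and their probabilities do not depend on the earlier choices. Conditional on the past, they therefore have the law $\mathbb P^x$ of Lemma 5, with $P_f=M_f$ and $x=(1,\dots,1)$. Select the copies $\hat x$ as in that lemma.

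Conditional on the past, the selected entries in $F_T$ are then independent Bernoulli$(M_f)$. This proves claim 1. Claim 3 follows from Steps 1 and 2.

**Step 4: the bias.** Let $O_T$ be the set of agents in $T$ whose first copy is selected. Lemma 5 with $s=\varepsilon$, together with (A.2), gives
$$\mathbb P(O_T=B)\le\exp\{-\varepsilon^2\ell(B)/2\}.$$
The entropy of $O_T$ is therefore at least $\varepsilon^2\,\mathbb E\ell(O_T)/2$. It is also at most $|T|\ln2\le\varepsilon^3\ell(T)$. Hence $\mathbb E\ell(O_T)\le2\varepsilon\,\ell(T)$.

The entry of $\mu$ selected for $f\in F_T$ is $M_f$ if $\partial f\subseteq O_T$, and $Q_f$ otherwise. By (A.3),
$$\pm\big(\mu(\hat G)-M(G)\big)\ge(1-9\varepsilon)W'-2\sum_T\phi_T\,\ell(O_T).$$
The subtracted term has mean at most $4\varepsilon W'$. By Markov's inequality, it is at most $4\sqrt\varepsilon\,W'$ with probability at least $1-\sqrt\varepsilon$. Claim 2 now follows from (A.1), because $11\varepsilon+4\sqrt\varepsilon\le6\sqrt\varepsilon$. ∎

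#### Proof of Proposition 4

By Assumption 2(s), $L\to\infty$, and the hypotheses of Proposition 3 eventually hold for some sequence $\varepsilon\to0$.

**Step 1: sampling error is negligible.** By Lemma 3, the peeling of $M$ has $c_j\ge L-1$. The function $y\mapsto\min(y,\sqrt{(L-1)y})$ is subadditive. Lemma 1(a) therefore gives
$$W_+(M)\ge W_-(M)\ge\tfrac12\min\Big(M(G),\sqrt{(L-1)M(G)}\Big).$$
Thus $W_\pm(M)\to\infty$. Since $\operatorname{Var}Y(G)\le M(G)$ under $\mathbb P_M$,
$$Y(G)-M(G)=o_p(W_\pm(M)).\tag{A.5}$$
Proposition 2 and Lemma 4 give
$$w_\pm(CI,G)\le(1+o_p(1))W_\pm(M).\tag{A.6}$$

**Step 2: local intervals.** Let $I$ be valid and local, and put
$$q=\mathbb P_M\big(\inf I(G)>M(G)-(1-6\sqrt\varepsilon)W_-(M)\big).$$
Place $\lfloor1/\varepsilon\rfloor$ independent replicas of the minus construction on disjoint sets of agents. By Proposition 3, the interval at the groups selected in any one replica fails to cover with probability at least $q-\sqrt\varepsilon$. By locality these failures are independent. Validity therefore requires
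$$1-\alpha\le\exp\{-(q-\sqrt\varepsilon)\lfloor1/\varepsilon\rfloor\},$$
so $q\to0$. The plus construction treats $\sup I(G)$ in the same way. With (A.5), this proves part 2. Applying part 2 to $CI$ and using (A.6) proves part 1.

**Step 3: arbitrary intervals.** Use a single replica. The selected block has law $\mathbb P_M$, so (A.5) and (A.6) apply to it. Whenever $I$ covers,
$$w_\pm(I,\hat G)\ge\pm\big(\mu(\hat G)-Y(\hat G)\big).$$
By Proposition 3 and (A.5), the right side is at least $(1-o_p(1))W_\pm(M)$. Coverage has probability at least $1-\alpha$, so (A.6) proves part 3. ∎

#### Proof of Proposition 5

The upper bound follows from Proposition 2 and Lemma 4, since $\Gamma(M)\ge\Lambda(G)\to\infty$. For the lower bound, $c$ denotes a positive constant that depends only on $b$ and may change between appearances.

**Step 1: copies.** Transposing if necessary, assume that the rows contribute at least half of $\Gamma(M)$. Rank the rows by their sums $d_1\ge d_2\ge\cdots$. Put
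$$h_k=\ln(eN_1/k),\qquad\gamma_k=h_k+\sqrt{d_kh_k}.$$
The $\gamma_k$ are nonincreasing, and $\sum_{k\le m_1}\gamma_k\ge\Gamma(M)/2$. Let $k_0=\min(m_1,\lfloor b^2N_1/4\rfloor)$. Eventually $k_0\ge b^2m_1/8$, so
$$\Sigma:=\sum_{k\le k_0}\gamma_k\ge c\,\Gamma(M).$$

Give the row of rank $k\le k_0$ a total of $n_k=1+\lfloor(b/2)\sqrt{N_1/k}\rfloor\ge2$ consecutive copies, and keep one copy of every other agent. The additional rows number at most $b\sqrt{N_1m_1}\le bN_1$, so they fit in the network. The numbers $g_k=\frac12\ln n_k$ satisfy $ch_k\le g_k\le h_k\le m_2$.

**Step 2: distorted probabilities.** The first copy of each row has the probabilities in $M$. The other copies of the row of rank $k$ have probabilities $Q_{kj}\ge M_{kj}$, chosen as follows. Write $\Delta_k=\sum_j(Q_{kj}-M_{kj})$.

If $d_k\ge g_k$, take $Q_{kj}=(1+\frac12\sqrt{g_k/d_k})M_{kj}\le3/4$. Then $\Delta_k=\frac12\sqrt{g_kd_k}$. For $M_{kj}>0$,
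$$R_1(M_{kj},Q_{kj})\le\frac{(Q_{kj}-M_{kj})^2}{Q_{kj}(1-Q_{kj})}\le\frac{g_kM_{kj}}{d_k}.$$

If $d_k<g_k$, take $Q_{kj}=1-(1-M_{kj})e^{-g_k/m_2}$. Then $g_k/4\le\Delta_k\le g_k$, and Lemma 2(a) bounds each divergence by $g_k/m_2$.

In both cases, $\sum_jR_1(M_{kj},Q_{kj})\le g_k$ and $c\gamma_k\le\Delta_k\le\gamma_k$.

**Step 3: selection.** Apply Lemma 5 independently to each of these rows, with $T$ a singleton and $s=1$. The selected block has law $\mathbb P_M$. Moreover,
$$\mu(\hat G)-M(G)=\sum_{k\le k_0}\Delta_k\zeta_k,$$
where the $\zeta_k$ are independent indicators with $\mathbb P(\zeta_k=0)\le n_k^{-1/4}\le2^{-1/4}$.

This sum has mean at least $c\Sigma$. Since $\gamma_k\le\Sigma/k$, its variance is at most
$$\sum_{k\le k_0}\gamma_k^2n_k^{-1/4}\le\Sigma^2\max_kk^{-1}n_k^{-1/4}\le(2/b)^{1/4}N_1^{-1/8}\,\Sigma^2.$$
So the sum is at least $c_b\Gamma(M)$ with probability approaching one.

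Validity and locality now give $\sup I(G)\ge M(G)+c_b\Gamma(M)$ with $\mathbb P_M$-probability at least $1-\alpha-o(1)$. Validity in a model with $\mu[G]=M$ gives $\inf I(G)\le M(G)$ with $\mathbb P_M$-probability at least $1-\alpha$. A union bound completes the proof. ∎

#### Proof of Corollary 1

Write $M=\mu[G]$, $\Gamma=\Gamma(M)$ and $h_i=\ln(eN/i)$. Let $k=\lceil N^{2/3}(\ln N)^{-1/3}\rceil$.

**Step 1: upper bound.** The terms of (4.4) are nonincreasing on each side, so $d_{t,i}\le\Gamma^2/(i^2h_i)$. For $i>k$ we have $h_k\le h_i(1+\ln(i/k))$. Separating the top $k$ rows and columns from the rest gives
$$M(G)\le k^2+\frac{2\Gamma^2}{h_k}\sum_{i>k}\frac{1+\ln(i/k)}{i^2}\le k^2+\frac{4\Gamma^2}{kh_k}.$$
Since $\Gamma\ge2bN$, both terms are $O(\Gamma^2N^{-2/3}(\ln N)^{-2/3})$. AAM's first interval has length $O(\sqrt{NM(G)})$, which is therefore $O(\Gamma N^{1/6}(\ln N)^{-1/3})$.

**Step 2: the example.** Take $m_1=m_2=\lfloor N/2\rfloor$. Let $M$ equal $1/2$ on a $k\times k$ submatrix and zero elsewhere. Let all probabilities outside the block equal $1/2$. Then
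$$\Gamma=O\big(N+k^{3/2}\sqrt{\ln N}\big)=O(N).$$
AAM's first interval has length of order $k\sqrt N\asymp N^{7/6}(\ln N)^{-1/3}$. Each row of $Y-\mu$ outside $G$ has Euclidean norm $\sqrt N/2$, so their second interval has length at least of order $N^{3/2}$. The ratio in the corollary is thus at least of order $N^{1/6}(\ln N)^{-1/3}$. ∎
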